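# Kohonen's Self-Organizing Map with Decreasing Stepsizes: Robust Counterexamples to Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Benaïm, Fort and Pagès proved that Kohonen's algorithm converges almost surely for an ordered string of units with log-concave scalar inputs. Whether it converges in general has remained open. We show that it does not. For inputs uniform on a disc and a string of four weakly coupled units, the mean field has an attracting periodic orbit on which the string rotates rigidly. For every Robbins–Monro stepsize sequence, the algorithm follows this orbit forever with positive probability. For the classical two-neighbor rule, five units fail to converge on a data set of ten integers. In dimension three, every string or rectangular grid of at least three units with a narrow Gaussian neighborhood admits a counterexample. All the examples persist under small perturbations of the input law. An exact identity traces the rotation to unequal update frequencies.

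## 1. Introduction

Kohonen's self-organizing map [14] fits a lattice of $n$ units to a stream of data in $\mathbb R^d$. At each step the unit nearest to the input wins, and it moves toward the input together with its lattice neighbors:

$$
W_{t+1}(j)=W_t(j)+\gamma_t\,H_{j,c_t}\,\bigl(X_{t+1}-W_t(j)\bigr),\qquad j=1,\dots,n. \tag{1}
$$

Here the $X_t$ are independent with law $\mu$, the winner $c_t$ minimizes $|X_{t+1}-W_t(k)|$ over $k$, and $H$ is a fixed neighborhood matrix.

A basic question is whether $W_t$ converges almost surely under Robbins–Monro stepsizes. There are positive answers for an ordered string with scalar inputs [2, 4, 6]. Successive surveys record the general case, and especially the case of multidimensional inputs, as unresolved [7, 8, 11]. Since (1) is not a gradient method, periodic behavior could not be excluded. We know of no earlier proof that it occurs.

We show that it does occur. The approach comes from Chen's counterexample for Monte Carlo optimistic policy iteration [5]. There a greedy rule selects a target, the coordinates relax toward that target at unequal frequencies, and the resulting diagonal distortion sustains a cycle. The drift of (1) has the same form,

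$$
\dot w=D(w)\bigl(T(w)-w\bigr).
$$

The nearest-unit partition plays the role of the greedy policy, Kohonen's batch update $T(w)$ plays the role of the policy value, and $D(w)$ is the diagonal matrix of update frequencies. The end units and the inner units of a string have different numbers of neighbors. Their frequencies can therefore differ even when the data are perfectly symmetric.

**Contributions.** We answer the convergence question negatively in three settings.

1. The uniform law on a disc makes a four-unit string rotate forever, and we compute the angular velocity to leading order. Thus log-concavity does not suffice in dimension two.
2. The classical two-neighbor rule fails in every dimension, including dimension one when the string is not initially ordered.
3. At weak coupling, every neighborhood shape fails for some law on $\mathbb R^3$, unless it couples all pairs of units equally. In that excluded case the mean field is a gradient.

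Each failure holds on an open set of input laws, which contains both smooth densities and finite data sets. All certificates can be checked by hand.

**Organization.** Section 2 discusses earlier work, and Section 3 derives the mean field. Section 4 states the results. Section 5 outlines the certificates, which are proved in Appendix A. Section 6 passes to the stochastic recursion, using a trapping theorem proved in Appendix B. Sections 7 and 8 discuss the mechanism and the remaining questions.

## 2. Literature review and relation to prior work

**Scalar inputs.** Cottrell and Fort [6] proved ordering and convergence results for a string with uniform inputs and the two-neighbor rule. Bouton and Pagès [4] treated nonuniform inputs. Benaïm, Fort and Pagès [2] proved almost sure convergence after ordering, for log-concave laws and a broad class of neighborhoods. Their argument uses the cooperative structure of the mean field on ordered configurations.

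**Multidimensional inputs.** Fort and Pagès [12] studied equilibria, including grid equilibria for product laws, and obtained conditional convergence results. Sadeghi [19] proved convergence in distribution for constant stepsizes, which is compatible with cycling. For $H=I$, the recursion is stochastic gradient descent on the quantization error [17].

**Energy functions.** Erwin, Obermayer and Schulten [9] showed that the mean field is not a gradient in general, and they studied unordered stationary states. For finite data the drift is the gradient of a potential that jumps when a winner changes [18]. Convergence for such inputs was investigated in [16]. Our examples show that finiteness of the data does not imply convergence when the neighborhood is fixed. Heskes [13] obtains a true energy function by changing the winner rule. We keep the original rule.

**Cycles in stochastic approximation.** From Chen [5] we take the idea that unequal update frequencies can drive a cycle, and the plan of following a deterministic certificate by a martingale trapping argument. That paper concerns Markov decision processes with prescribed frequencies, whereas here the frequencies depend on the configuration. Our trapping theorem uses the standard methods of [1, 3, 10]. The principle that configurations without mirror symmetry tend to drift along group orbits is classical; see Krupa [15]. The new work lies in the examples and their certificates.

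## 3. The Kohonen Recursion and Its Mean Field

The matrix $H$ is symmetric, with $H_{jj}=1$ and $0\le H_{jk}\le1$. Ties are broken by lowest index. Input laws have finite second moment and are compared in the quadratic Wasserstein distance $\operatorname{dist}_2$. A *Robbins–Monro sequence* is deterministic and satisfies

$$
0<\gamma_t\le1,\qquad \sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^2<\infty .
$$

For a configuration $w=(w_1,\dots,w_n)$, let $C_j$ be the set of inputs won by unit $j$. Put

$$
p_j=\mu(C_j),\qquad M_j=\int_{C_j}x\,d\mu,\qquad q_j=\sum_kH_{jk}p_k .
$$

We call $q_j$ the update frequency of unit $j$ and write $D=\operatorname{diag}(q_j)$. The mean field of (1) is

$$
F_\mu(w)_j=\sum_kH_{jk}M_k-q_jw_j . \tag{2}
$$

When $q_j>0$, the target of unit $j$ is $T_j=q_j^{-1}\sum_kH_{jk}M_k$. We drop the subscript $\mu$ when the law is clear.

### 3.1 Ties

Let $N(x,w)$ be the set of units nearest to $x$. For $\zeta\in(\mathbb R^d)^n$ define

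$$
\sigma_\mu(w,\zeta)=\int\max_{k\in N(x,w)}\sum_jH_{jk}\,\zeta_j\cdot(x-w_j)\,d\mu(x).
$$

Let $\mathcal G_\mu(w)$ be the compact convex set with support function $\sigma_\mu(w,\cdot)$. It contains $F_\mu(w)$, and it reduces to that vector when ties have probability zero. For finite data it consists of the drifts obtained by sharing each tied point among its nearest units.

A *solution* is an absolutely continuous path with $\dot w\in\mathcal G_\mu(w)$ almost everywhere. An *equilibrium* is a configuration with $0\in\mathcal G_\mu(w)$.

**Lemma 1 (Semicontinuity).** For each $\zeta$, the map $(w,\mu)\mapsto\sigma_\mu(w,\zeta)$ is upper semicontinuous. Consequently, the set of pairs $(w,\mu)$ with $0\in\mathcal G_\mu(w)$ is closed.

*Proof.* The integrand is upper semicontinuous in $(x,w)$ and has linear growth. If $\mu_m\to\mu$, couple the inputs so that $X_m\to X$ in $L^2$. Every subsequence has a further subsequence that converges almost surely and is dominated by an integrable variable. Fatou's lemma gives the first claim. The second follows because $0\in\mathcal G_\mu(w)$ means that $\sigma_\mu(w,\zeta)\ge0$ for all $\zeta$. ∎

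### 3.2 Rotation-invariant inputs

The quantization error is

$$
E(w)=\tfrac12\int\min_j|x-w_j|^2\,d\mu .
$$

When ties have probability zero, $E$ is differentiable at $w$ and $\nabla_jE=p_jw_j-M_j$. In particular, $F=-\nabla E$ when $H=I$.

Suppose that the input space is $\mathbb C$ or $\mathbb C\times\mathbb R$. Write $a\times b=\operatorname{Im}(\bar ab)$, applied to the complex components.

**Lemma 2 (Torque identities).** Let $\mu$ be invariant under rotations of the complex component, and suppose that ties at $w$ have probability zero. Then

$$
\sum_jw_j\times F(w)_j=\sum_{j\ne k}H_{jk}\;w_j\times M_k . \tag{3}
$$

If in addition $d=2$, all $q_j$ are positive, and $F(w)=i\Omega w$ with $\Omega$ real, then

$$
\Omega\sum_j\frac{M_j\cdot w_j}{q_j}
=\sum_{j<k}H_{jk}\Bigl(\frac1{q_j}-\frac1{q_k}\Bigr)\,M_j\times M_k . \tag{4}
$$

*Proof.* The function $E$ is rotation invariant. Differentiating along a rotation gives $\sum_jw_j\times M_j=0$. Together with (2), this proves (3).

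If $F(w)=i\Omega w$, then $(q_j+i\Omega)w_j=\sum_kH_{jk}M_k$. Taking the cross product with $M_j$ gives

$$
q_j\,M_j\times w_j+\Omega\,M_j\cdot w_j=\sum_kH_{jk}\,M_j\times M_k .
$$

Divide by $q_j$ and sum over $j$ to obtain (4). ∎

## 4. Main results

A *trap* for $(H,\mu)$ is a nonempty bounded open set $U$ of configurations with two properties:

- every solution starting in $\overline U$ lies in $U$ at all positive times;
- $\overline U$ contains no equilibrium.

For the first example, put

$$
r=\frac{4\sqrt2}{3\pi},\qquad w^*=(r,\ ir,\ -ir,\ -r)\in\mathbb C^4 .
$$

These are the centroids of four quadrants of the unit disc, joined in a zigzag. Let $U_\rho$ be the set of configurations at Euclidean distance less than $\rho$ from the circle $\{e^{i\theta}w^*:\theta\in\mathbb R\}$.

**Proposition 1 (Certified traps).**

**(a) The disc.** Let $\mu$ be uniform on the unit disc, let $n=4$, and let $H_{jk}=h_{|j-k|}$, where $h_0=1$, $h_1=h$ and $0\le h_2,h_3\le h/2$. There is $\rho\in(0,1/4]$ such that $U_\rho$ is a trap for all sufficiently small $h>0$. Moreover, the mean field has a periodic orbit

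$$
\mathcal C=\{e^{i\Omega s}w^h:s\in\mathbb R\},\qquad
\Omega=\frac{(h_1-h_2)(h_1-h_3)}{3\pi-8}\,\bigl(1+o(1)\bigr)\quad(h\to0). \tag{5}
$$

This orbit attracts $U_{2\rho}$ and is the only nonempty compact invariant subset of $U_{2\rho}$.

**(b) The two-neighbor rule.** Let $n=5$ and $H_{jk}=\mathbf 1\{|j-k|\le1\}$. Let $\mu$ be the empirical law of

$$
0,\ 0,\ 0,\ 11,\ 19,\ 29,\ 29,\ 29,\ 29,\ 94,
$$

placed on a coordinate axis of $\mathbb R^d$, for any $d\ge1$. Then $(H,\mu)$ has a trap.

**(c) Arbitrary lattices.** Let $n\ge3$. Let $A$ be a symmetric nonnegative $n\times n$ matrix with zero diagonal whose off-diagonal entries are not all equal. There are a compactly supported law $\mu$ on $\mathbb R^3$ and $\varepsilon>0$ such that $(H,\mu)$ has a trap for every neighborhood matrix $H=I+hB$ with $0<h<\varepsilon$ and $\|B-A\|<\varepsilon$.

Parts (a) and (c) include narrow Gaussian neighborhoods $H_{jk}=\exp(-|\xi_j-\xi_k|^2/2s^2)$, where the $\xi_j$ are the lattice nodes and $s$ is small. In (c), take $h$ to be the largest off-diagonal entry and $A$ the indicator matrix of the closest pairs of nodes. This covers every string and every rectangular grid with at least three units.

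**Theorem 1 (Robust nonconvergence).** Let $U$ be a trap for $(H,\mu)$, for instance one of those in Proposition 1. There are $\eta>0$ and $\Lambda<\infty$ with the following property. For every input law $\nu$ with $\operatorname{dist}_2(\nu,\mu)\le\eta$, every $W_0\in U$, and every Robbins–Monro sequence,

$$
\mathbb P(W_t\text{ does not converge})\ \ge\ 1-\Lambda\sum_t\gamma_t^2 .
$$

For $\gamma_t=1/(t+N)$, the bound tends to one as $N\to\infty$. The admissible laws $\nu$ include laws with smooth positive densities. Almost surely, they also include the empirical law of every sufficiently large sample from $\mu$.

For the disc, the stepsizes need not be small.

**Theorem 2 (Perpetual rotation).** In the setting of Proposition 1(a), let $h>0$ be sufficiently small. For every Robbins–Monro sequence and every $W_0\in U_\rho$, with positive probability the set of limit points of $W_t$ is the whole orbit $\mathcal C$. The same holds if the units are initialized at independent samples from $\mu$.

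## 5. Certificate summary

Certificates C1 and C2 prove Proposition 1(a). Certificates C3 and C4 prove parts (b) and (c).

**C1: a stable shape.** The Hessian of $E$ at $w^*$ is positive definite transverse to rotation. For small $h$, nearby configurations therefore approach a single shape $w^h$, which can only stay still or rotate.

**C2: unequal frequencies.** At $w^h$,

$$
q_2-q_1=\frac{2(h_1-h_3)}{3\pi-8}+o(h).
$$

Identity (4) converts this difference into a nonzero angular velocity.

**C3: a switching loop.** In an invariant box, only the data points $11$ and $19$ can change winner. The target of each of the four assignments lies in the region of the next one. Equilibria occur only where both points are tied, and a piecewise linear function shows that this set repels.

**C4: a rotating triangle.** Atoms on an axis prescribe the winning probabilities. A distant ring of small mass spreads three units into a triangle around that axis. Unequal probabilities make the torque (3) nonzero throughout an invariant neighborhood.

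## 6. Stochastic lift

The following deterministic statement is proved in Appendix B.

**Theorem 3 (Trapping under perturbations).** Let $U$ be a trap for $(H,\mu)$, and let $K$ be a compact neighborhood of $\overline U$. There is $\eta>0$ with the following property. Suppose that $\operatorname{dist}_2(\nu,\mu)\le\eta$, $0<\gamma_t\le\eta$, $\sum_t\gamma_t=\infty$, and

$$
Y_{t+1}=Y_t+\gamma_t\bigl(F_\nu(Y_t)+e_{t+1}\bigr),\qquad Y_0\in U,\qquad
\sup_m\Bigl\|\sum_{t<m}\gamma_te_{t+1}\Bigr\|\le\eta .
$$

Then $Y_t\in K$ for all $t$.

*Proof of Theorem 1.* By Lemma 1, there is a compact neighborhood $K$ of $\overline U$ that contains no equilibrium. Fix any such $K$ and take $\eta$ from Theorem 3. By Lemma 1 and compactness, we may reduce $\eta$ so that $K$ contains no equilibrium for any $\nu$ with $\operatorname{dist}_2(\nu,\mu)\le\eta$.

Let $\tau$ be the first exit time of $W_t$ from $K$, and set

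$$
e_{t+1}=\Bigl(\frac{W_{t+1}-W_t}{\gamma_t}-F_\nu(W_t)\Bigr)\mathbf 1\{t<\tau\},
\qquad S_m=\sum_{t<m}\gamma_te_{t+1}.
$$

The $e_t$ are martingale differences. Since $K$ is bounded and the laws $\nu$ have uniformly bounded second moments, $\mathbb E\|e_t\|^2\le b$ for a constant $b\ge1$. Hence $S_m$ converges almost surely, and Doob's inequality gives

$$
\mathbb P\Bigl(\sup_m\|S_m\|>\eta\Bigr)\le \Lambda\sum_t\gamma_t^2,\qquad \Lambda=b/\eta^2 .
$$

We may assume that every $\gamma_t\le\eta$, since otherwise the asserted bound is negative.

Work on the event that $S_m$ converges and $\sup_m\|S_m\|\le\eta$. The sequence $Y_t$ driven by the $e_t$ from $Y_0=W_0$ stays in $K$ by Theorem 3. It equals $W_t$ up to and including time $\tau$. Thus $\tau=\infty$.

Suppose that $W_t\to w\in K$ on this event. Then $\sum_t\gamma_tF_\nu(W_t)$ converges. Since $w$ is not an equilibrium for $\nu$, there is $\zeta$ with $\sigma_\nu(w,\zeta)<0$. Lemma 1 gives

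$$
\limsup_t\,\langle\zeta,F_\nu(W_t)\rangle<0 .
$$

Because $\sum_t\gamma_t=\infty$, the series cannot converge. This contradiction proves the theorem. ∎

*Proof of Theorem 2.* Assume also that $h<\rho^2/96$. We first show that from any $w\in U_\rho$, a step of any size $\gamma\in(0,1]$ remains in $U_\rho$ with positive probability.

Choose a rotation $w^\circ$ of $w^*$ with $s=\|w-w^\circ\|^2<\rho^2$. Choose $j$ with $|w_j-w_j^\circ|^2\ge s/4$. Since $2\rho<\sqrt2\,r$, unit $j$ is the strict winner for the input $x=w_j^\circ$. Each other unit moves by at most $2\gamma h$. The new squared distance to $w^\circ$ is therefore at most

$$
(1-\gamma/4)s+24\gamma h<\rho^2 .
$$

The strict inequality persists for inputs near $x$, and such inputs have positive probability.

By induction, $\mathbb P(W_{t_0}\in U_\rho)>0$ for every $t_0$. Apply the proof of Theorem 1 from a late time $t_0$, with $K=\overline{U_{3\rho/2}}$. With positive probability, the path then stays in $K$ and its noise series converges.

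The field is $C^1$ near $K$, as shown in Appendix A.1. For a bounded stochastic approximation path with a Lipschitz field and a convergent noise series, the limit set is nonempty, compact and invariant under the mean flow [1, Proposition 4.1 and Theorem 5.7]. By Proposition 1(a), this limit set is $\mathcal C$.

Finally, four independent samples from $\mu$ form a configuration in $U_\rho$ with positive probability. ∎

## 7. Mechanism and organization of the cycle

The coefficients on the right side of (4) are the entries of the commutator $D^{-1}H-HD^{-1}$. They all vanish when the update frequencies are equal. In the disc example, (4) reduces to

$$
\Omega=\tfrac12(h_1-h_2)(q_2-q_1)\bigl(1+o(1)\bigr).
$$

The rotation speed is thus proportional to the frequency gap between inner units and end units. This parallels the failure of the frequency matrix to commute with the transition matrix in [5].

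The rotating string is well organized. Its polygonal line does not cross itself, and consecutive units have adjacent cells. For the pairs $(1,2)$ and $(3,4)$, adjacency already holds at $w^*$. For the pair $(2,3)$, it follows from (8) below: these units are strictly closest to the origin and equidistant from it.

The scalar example is a folded string, so it does not conflict with the theorems on ordered strings. The table in Appendix A.3 also shows that the batch iteration $w\mapsto T(w)$ has a cycle of length four on the same data.

The exception in Proposition 1(c) has a structural cause. If all off-diagonal entries of $H$ equal $h$, then away from ties

$$
F=-\nabla\Bigl((1-h)E+\frac h2\sum_j\int|x-w_j|^2\,d\mu\Bigr).
$$

## 8. Discussion and future directions

The examples rule out a general convergence theorem for (1) with a fixed neighborhood. Smoothness, log-concavity and finiteness of the data are each insufficient. We do not claim that every initial condition leads to failure, and parts (a) and (c) of Proposition 1 require weak coupling.

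The rotation is slow. With $h_2=h_3=0$, one revolution needs a cumulative stepsize of about $2\pi(3\pi-8)/h^2$. A simulation with stepsizes of order $1/t$ could therefore appear to have converged.

**Open problems.**

1. Is there an input law for which a standard string or grid fails to converge almost surely from every initial condition?
2. Does Proposition 1(c) extend to arbitrary coupling strengths, or to planar inputs for every lattice?
3. If the neighborhood shrinks with time, how fast must it shrink to ensure convergence?

## Appendix A. Detailed certificates

### A.1 C1: a stable shape on the disc

**Smoothness.** Near $w^*$, each cell is the intersection of the disc with three half-planes. Their boundary lines are transverse to each other and to the unit circle. The derivative of $p_j$ or $M_j$ with respect to the parameters of one line is an integral over the corresponding edge. That integral varies continuously, even when the edge shrinks to a point. Thus $p_j$ and $M_j$ are $C^1$ near $w^*$. Since $F$ is linear in $H$, it tends to $-\nabla E$ in $C^1$ as $h\to0$. Also $\nabla E(w^*)=0$, because each unit is the centroid of its cell.

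**The Hessian.** Index the positions $ri^\ell$ by $\ell\in\mathbb Z/4$. They hold units $1,2,4,3$, in that order. Let $v$ perturb position $\ell$ by $(a_\ell+ib_\ell)i^\ell$.

The edge between positions $\ell$ and $\ell+1$ consists of the points $(t+it)i^\ell$ with $0\le t\le1/\sqrt2$. To first order, it advances into cell $\ell+1$ by $\phi_\ell(t)/(\sqrt2\,r)$, where

$$
\phi_\ell(t)=-(r-t)(a_\ell-a_{\ell+1})+t(b_\ell+b_{\ell+1}). \tag{6}
$$

The mass transferred is therefore $\phi_\ell\,d\lambda$, with $d\lambda=dt/(\pi r)$. Opposite cells meet only at the origin and contribute nothing. Differentiating $\nabla_jE=\int_{C_j}(w_j-x)\,d\mu$ gives the usual second variation

$$
\langle v,\nabla^2E(w^*)v\rangle=\frac14\sum_\ell(a_\ell^2+b_\ell^2)-\sum_\ell\int\phi_\ell^2\,d\lambda . \tag{7}
$$

Direct integration yields

$$
16\int t^2\,d\lambda=1,\qquad 16\int rt\,d\lambda=\frac4\pi,\qquad 16\int r^2\,d\lambda=\frac{64}{3\pi^2}.
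$$

Set

$$
\alpha=16\int(r-t)^2d\lambda=1-\frac8\pi+\frac{64}{3\pi^2},\qquad
\beta=16\int(r-t)t\,d\lambda=\frac4\pi-1 .
$$

Both lie in $(0,1)$. In particular, $\alpha<1$ is equivalent to $3\pi>8$.

Apply the unitary Fourier transform on $\mathbb Z/4$. Sixteen times the form (7) splits as follows.

| Frequency | Contribution |
|---|---|
| $0$ | $4\lvert\hat a\rvert^2$ |
| $2$ | $4(1-\alpha)\lvert\hat a\rvert^2+4\lvert\hat b\rvert^2$ |
| $1$ or $3$ | at least $(4-2\alpha)\lvert\hat a\rvert^2-4\beta\lvert\hat a\rvert\lvert\hat b\rvert+2\lvert\hat b\rvert^2$ |

The last two rows are positive definite. Hence the Hessian is positive semidefinite, and its kernel is spanned by the rotation direction $iw^*$. The alternating radial vector, given by $a_\ell=(-1)^\ell$ and $b_\ell=0$, is an eigenvector with eigenvalue $(1-\alpha)/4$.

**Reduction by rotation.** Let $\Sigma=\{w:\langle w,iw^*\rangle=0\}$. For $\rho\le1/4$, every point of $U_{2\rho}$ has a unique form $e^{i\theta}w$ with $w\in\Sigma$ and $\|w-w^*\|<2\rho$. The field $F$ commutes with rotations, so the mean ODE becomes

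$$
\dot\theta=\omega(w):=\frac{\langle F(w),iw^*\rangle}{\langle w,w^*\rangle},\qquad
\dot w=\widetilde F(w):=F(w)-\omega(w)\,iw .
$$

At $h=0$, the derivative of $\widetilde F$ at $w^*$ is $-\nabla^2E(w^*)|_\Sigma$, which is negative definite. We can therefore fix $\rho,c>0$ such that, for all small $h$,

$$
\langle\widetilde F(w)-\widetilde F(w'),\,w-w'\rangle\le-c\|w-w'\|^2
$$

on the closed ball of radius $2\rho$ about $w^*$ in $\Sigma$.

Since $\widetilde F(w^*)=O(h)$, the field points strictly inward on all spheres with radii between $\rho$ and $2\rho$. The reduced flow is a contraction. It has a unique zero $w^h=w^*+O(h)$, which attracts the ball and is its only nonempty compact invariant set. Put $\Omega=\omega(w^h)=O(h)$. Then $F(w^h)=i\Omega w^h$.

The isometry $(w_1,w_2,w_3,w_4)\mapsto(-w_4,-w_3,-w_2,-w_1)$ fixes $w^*$, preserves $\Sigma$, and commutes with $\widetilde F$. By uniqueness,

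$$
w_4^h=-w_1^h,\qquad w_3^h=-w_2^h .
$$

### A.2 C2: unequal frequencies and the angular velocity

Let $v=w^h-w^*$. Expanding $F(w^h)=i\Omega w^h$ gives

$$
\nabla^2E(w^*)\,v=G-i\Omega w^*+o(h),\qquad G_j=\frac14\sum_kH_{jk}(w_k^*-w_j^*).
$$

The radial component of $G$ equals $-\frac r4(h_1+h_2+2h_3)$ at units $1$ and $4$. It equals $-\frac r4(3h_1+h_2)$ at units $2$ and $3$. Pairing with the alternating radial eigenvector yields

$$
a_0-a_1=\frac{2r(h_1-h_3)}{1-\alpha}+o(h). \tag{8}
$$

In particular, $|w_2^h|<|w_1^h|$ for small $h$.

By symmetry, $a_3=a_1$ and $b_3=b_1$. Formula (6) then gives

$$
p_1-\frac14=\int(\phi_0-\phi_3)\,d\lambda+o(h)=-\frac{\alpha+\beta}{8r}(a_0-a_1)+o(h).
$$

We also have $p_4=p_1$ and $p_2=p_3=\frac12-p_1$. The update frequencies are

$$
q_1=q_4=(1+h_3)p_1+(h_1+h_2)p_2,\qquad q_2=q_3=(h_1+h_2)p_1+(1+h_1)p_2 .
$$

Using (8), we obtain

$$
q_2-q_1=(h_1-h_3)\Bigl(\frac{\alpha+\beta}{2(1-\alpha)}+\frac14\Bigr)+o(h)
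=\frac{2(h_1-h_3)}{3\pi-8}+o(h).
$$

Since $M_4=-M_1$ and $M_3=-M_2$, identity (4) reads

$$
\Omega\sum_j\frac{M_j\cdot w_j^h}{q_j}=2(h_1-h_2)\,\frac{q_2-q_1}{q_1q_2}\;M_1\times M_2 .
$$

As $h\to0$, the sum on the left tends to $4r^2$, while $q_1q_2\to1/16$ and $M_1\times M_2\to r^2/16$. Both $h_1-h_2$ and $h_1-h_3$ are at least $h/2$. This proves (5), and hence $\Omega>0$ for small $h$.

An equilibrium in $U_{2\rho}$ would require both $\widetilde F=0$ and $\omega=0$, so there is none. A nonempty compact invariant set in $U_{2\rho}$ projects to $\{w^h\}$ and therefore equals $\mathcal C$. This proves Proposition 1(a). ∎

### A.3 C3: the ten-point data set

First take $d=1$. For small $\delta>0$, consider the box

$$
\mathcal B=(24,30)\times(15,17)\times(6-\delta,6+\delta)\times(20,23.8)\times(56,95).
$$

On a neighborhood of $\overline{\mathcal B}$ we have $w_3<w_2<w_4<w_1<w_5$. The inputs $0$, $29$ and $94$ are won strictly by units $3$, $1$ and $5$, respectively. Put

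$$
y=w_2+w_3-22,\qquad z=w_2+w_4-38 .
$$

The input $11$ is won by unit $3$ if $y>0$ and by unit $2$ if $y<0$. The input $19$ is won by unit $2$ if $z>0$ and by unit $4$ if $z<0$.

Let $u=\mathbf 1\{y>0\}$ and $v=\mathbf 1\{z>0\}$, allowing any value in $[0,1]$ at the corresponding tie. The inclusion is

$$
\begin{aligned}
10\dot w_1&=116-4w_1+(1-u)(11-w_1)+v(19-w_1),\\
10\dot w_2&=127-8w_2+v(19-w_2),\\
10\dot w_3&=30-5w_3,\\
10\dot w_4&=94-4w_4+u(11-w_4)+(1-v)(19-w_4),\\
10\dot w_5&=94-w_5+(1-v)(19-w_5).
\end{aligned}\tag{9}
$$

**Invariance of the box.** The four assignments have the following targets.

| $(u,v)$ | $T_1$ | $T_2$ | $T_3$ | $T_4$ | $T_5$ | $(y,z)$ at $T$ |
|---|---|---|---|---|---|---|
| $(0,1)$ | $73/3$ | $146/9$ | $6$ | $47/2$ | $94$ | $(2/9,\ 31/18)$ |
| $(1,1)$ | $27$ | $146/9$ | $6$ | $21$ | $94$ | $(2/9,\ -7/9)$ |
| $(1,0)$ | $29$ | $127/8$ | $6$ | $62/3$ | $113/2$ | $(-1/8,\ -35/24)$ |
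| $(0,0)$ | $127/5$ | $127/8$ | $6$ | $113/5$ | $113/2$ | $(-1/8,\ 19/40)$ |

All targets lie in $\mathcal B$, and every $q_j\ge1/10$. Hence every velocity in (9) points strictly inward on each face of $\mathcal B$.

**Location of equilibria.** At an equilibrium in $\overline{\mathcal B}$, we have $w_3=6$ and $w_2=(127+19v)/(8+v)$. Thus $y=(3v-1)/(8+v)$.

- If $v>1/3$, then $u=1$, so $w_4\le21$ and $z\le-7/9$. This forces $v=0$, a contradiction.
- If $v<1/3$, then $u=0$, so $w_4\ge113/5$ and $z\ge19/40$. This forces $v=1$, a contradiction.

Therefore $v=1/3$, which implies $y=z=0$.

**Repulsion from the double tie.** Define

$$
V=\max(7y,-4y)+\max(2z,-z)\ \ge\ |y|+|z| .
$$

On $\overline{\mathcal B}\cap\{0<V\le2\delta\}$, the triple $(w_2,w_3,w_4)$ is within $O(\delta)$ of $(16,6,22)$. There (9) gives

$$
10\dot y=(3v-1)+O(\delta),\qquad 10\dot z=2(3v-1)-(11u-4)+O(\delta).
$$

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence, for almost every time that a solution spends in this region,

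$$
10\dot V=(11u-4)\,10\dot y+(3v-1)\,10\dot z=2(3v-1)^2+O(\delta).
$$

If $z=0$ in this region, then $y\ne0$. So $u\in\{0,1\}$ and $|10\dot z|\ge2-O(\delta)$. The times with $z=0$ therefore form a null set. At all other times $v\in\{0,1\}$, so $10\dot V\ge2-O(\delta)>0$ almost everywhere.

It follows that $U=\{w\in\mathcal B:V>\delta\}$ is a trap for small $\delta$.

**Higher dimensions.** Let $w_j$ now denote the coordinate along the data axis and $w_j^\perp$ the orthogonal component. Then $\dot w_j^\perp=-q_jw_j^\perp$. Add the strictly inward constraints $|w_j^\perp|<\delta$ to $\mathcal B$. The switching functions become

$$
y+\frac{|w_2^\perp|^2-|w_3^\perp|^2}{w_2-w_3},\qquad
z+\frac{|w_4^\perp|^2-|w_2^\perp|^2}{w_4-w_2}.
$$

The corrections and their time derivatives are $O(\delta^2)$, and they vanish at equilibria. The preceding argument applies with these functions in place of $y$ and $z$. This proves Proposition 1(b). ∎

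### A.4 C4: arbitrary lattices

Since the off-diagonal entries of $A$ are not all equal, two entries in some row differ. Relabel the units so that $A_{12}\ne A_{13}$. Write $w_j=(z_j,s_j)\in\mathbb C\times\mathbb R$, and put

$$
m_1=\frac1{2n-1},\qquad m_j=\frac2{2n-1}\quad(j\ge2),\qquad m=m_1+m_2+m_3 .
$$

For $j<k\le3$, let $\ell_{jk}=m/(m_jm_k)$. These three lengths are in ratio $2:2:1$, so they form a nondegenerate triangle. Choose such a triangle $z_1^*,z_2^*,z_3^*$ with $\sum_{j\le3}m_jz_j^*=0$. The origin is in its interior. Set $z_j^*=0$ for $j>3$.

Fix $L>\max_j|z_j^*|$ and let $o_j=(0,jL)$. Let $\Gamma$ be the circle of configurations $w_j=(e^{i\theta}z_j^*,\,jL)$. For $R>1$, define the rotation-invariant law

$$
\mu_R=\Bigl(1-\frac1R\Bigr)\sum_jm_j\delta_{o_j}+\frac1R\operatorname{Unif}\{(2\pi Re^{i\theta},0):0\le\theta<2\pi\}.
$$

**The limiting field.** Work in a small compact neighborhood of $\Gamma$. There the atom $o_j$ is won strictly by unit $j$, and each $z_j$ with $j>3$ is strictly inside the triangle $z_1z_2z_3$. For large $R$, only units $1,2,3$ win points of the ring, and ties have probability zero.

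Let $\Theta_j$ be the set of angles for which $z_j$ maximizes $e^{i\theta}\cdot z_k$ over $k$, and put $g_j=\int_{\Theta_j}e^{i\theta}d\theta$. Dominated convergence, applied along convergent sequences of configurations, gives uniformly as $R\to\infty$

$$
p_j\to m_j,\qquad M_j\to m_jo_j+(g_j,0).
$$

By Cauchy's formula, the perimeter of the triangle is $\int_0^{2\pi}\max_k(e^{i\theta}\cdot z_k)\,d\theta$. Its gradient in $z_j$ is $g_j$. Hence $M_j-p_jw_j\to-\nabla_j\mathcal E$ uniformly, where

$$
\mathcal E(w)=\frac12\sum_jm_j|w_j-o_j|^2-\sum_{j<k\le3}|z_j-z_k| .
$$

**An invariant neighborhood.** Let $z_\circ=m^{-1}\sum_{j\le3}m_jz_j$. Lagrange's identity gives

$$
\sum_{j\le3}m_j|z_j|^2=m|z_\circ|^2+\sum_{j<k\le3}\frac{|z_j-z_k|^2}{\ell_{jk}} .
$$

Consequently, with $\mathcal E_0$ the value of $\mathcal E$ on $\Gamma$,

$$
\mathcal E-\mathcal E_0=\frac m2|z_\circ|^2+\sum_{j<k\le3}\frac{(|z_j-z_k|-\ell_{jk})^2}{2\ell_{jk}}
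+\frac12\sum_{j>3}m_j|z_j|^2+\frac12\sum_jm_j(s_j-jL)^2 .
$$

The quantities being squared, together with the direction of $z_2-z_1$, are smooth coordinates near $\Gamma$. Let $U$ be the component of $\{\mathcal E<\mathcal E_0+\delta\}$ containing $\Gamma$. For small $\delta$, this is a small neighborhood of $\Gamma$, and $\nabla\mathcal E\ne0$ on $\partial U$.

**Nonzero torque.** On $\Gamma$ we have $g_j=m_jz_j$ and $z_1\times z_3=-z_1\times z_2\ne0$. Therefore

$$
\sum_{j\ne k}A_{jk}\,z_j\times g_k
=\sum_{j<k}A_{jk}(m_k-m_j)\,z_j\times z_k
=(m_2-m_1)(A_{12}-A_{13})\,z_1\times z_2\ne0 .
$$

Fix $\delta$ so small that the left side stays bounded away from zero on $\overline U$. Next choose $R$ large and then $\varepsilon$ small. For $H=I+hB$ as in the statement, the field $F_{\mu_R}$ is uniformly close to $-\nabla\mathcal E$, so it points strictly inward on $\partial U$. By the exact identity (3),

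$$
\sum_jw_j\times F_{\mu_R}(w)_j=h\sum_{j\ne k}B_{jk}\,w_j\times M_k\ne0\qquad\text{on }\overline U .
$$

Thus $\overline U$ contains no equilibrium. This proves Proposition 1(c) with $\mu=\mu_R$. ∎

## Appendix B. Proof of the trapping theorem

*Proof of Theorem 3.* Divide the indices into consecutive blocks, ending each block when its stepsizes first sum to at least one. Within a block, the partial sums of the perturbations have norm at most $2\eta$. It suffices to show that, for small $\eta$, every such block starting in $\overline U$ stays in $K$ and ends in $U$.

Suppose that this fails for a sequence of blocks with $\eta\to0$. In each block, subtract the accumulated perturbation from $Y_t$ and interpolate linearly, giving step $t$ duration $\gamma_t$. The resulting path has velocity $F_\nu(Y_t)$ during step $t$.

The fields $F_\nu$ obey a common linear growth bound. By Gronwall's inequality, the paths are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly on $[0,1]$ to a Lipschitz path $w$ with $w(0)\in\overline U$. The original iterates differ from the interpolated paths by $O(\eta)$, and each block has duration at most $1+\eta$.

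For every $\zeta$ and $0\le s<s'\le1$, Lemma 1 and Fatou's lemma give

$$
\langle\zeta,\,w(s')-w(s)\rangle\le\int_s^{s'}\sigma_\mu(w(\tau),\zeta)\,d\tau .
$$

Differentiating this inequality for a countable dense set of $\zeta$ shows that $\dot w\in\mathcal G_\mu(w)$ almost everywhere. Since $U$ is a trap, $w$ stays in $\overline U$, which lies in the interior of $K$, and $w(1)$ lies in the open set $U$.

All sufficiently late blocks of the subsequence therefore stay in $K$ and end in $U$. This contradicts their choice. ∎

## References

[1] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, 1–68. Springer, 1999.

[2] M. Benaïm, J.-C. Fort and G. Pagès. Convergence of the one-dimensional Kohonen algorithm. *Advances in Applied Probability* 30:850–869, 1998.

[3] M. Benaïm, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization* 44:328–348, 2005.

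[4] C. Bouton and G. Pagès. Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli. *Stochastic Processes and their Applications* 47:249–274, 1993.

[5] Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration: a certified counterexample. arXiv:2606.15978, 2026.

[6] M. Cottrell and J.-C. Fort. Étude d'un processus d'auto-organisation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 23:1–20, 1987.

[7] M. Cottrell, J.-C. Fort and G. Pagès. Theoretical aspects of the SOM algorithm. *Neurocomputing* 21:119–138, 1998.

[8] M. Cottrell, M. Olteanu, F. Rossi and N. Villa-Vialaneix. Self-organizing maps, theory and applications. *Revista de Investigación Operacional* 39:1–22, 2018.

[9] E. Erwin, K. Obermayer and K. Schulten. Self-organizing maps: stationary states, metastability and convergence rate; and Self-organizing maps: ordering, convergence properties and energy functions. *Biological Cybernetics* 67:35–45 and 47–55, 1992.

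[10] M. Faure and G. Roth. Stochastic approximations of set-valued dynamical systems: convergence with positive probability to an attractor. *Mathematics of Operations Research* 35:624–640, 2010.

[11] J.-C. Fort. SOM's mathematics. *Neural Networks* 19:812–816, 2006.

[12] J.-C. Fort and G. Pagès. On the a.s. convergence of the Kohonen algorithm with a general neighborhood function. *Annals of Applied Probability* 5:1177–1216, 1995.

[13] T. Heskes. Energy functions for self-organizing maps. In *Kohonen Maps*, 303–315. Elsevier, 1999.

[14] T. Kohonen. Self-organized formation of topologically correct feature maps. *Biological Cybernetics* 43:59–69, 1982.

[15] M. Krupa. Bifurcations of relative equilibria. *SIAM Journal on Mathematical Analysis* 21:1453–1486, 1990.

[16] S. Lin and J. Si. Weight-value convergence of the SOM algorithm for discrete input. *Neural Computation* 10:807–814, 1998.

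[17] G. Pagès. A space quantization method for numerical integration. *Journal of Computational and Applied Mathematics* 89:1–38, 1998.

[18] H. Ritter, T. Martinetz and K. Schulten. *Neural Computation and Self-Organizing Maps*. Addison-Wesley, 1992.

[19] A. A. Sadeghi. Convergence in distribution of the multi-dimensional Kohonen algorithm. *Journal of Applied Probability* 38:136–151, 2001.
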